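# One Local Minimum per Subspace: Multi-Task Learning for Subspace Segmentation at Arbitrary Angles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace segmentation asks for the partition of a data set drawn from a union of subspaces. Non-convex multi-task formulations are attractive here because they are insensitive to correlations in the data and favor representations that are sparse between clusters and dense within them. Their theory, however, covers all stationary points only for independent subspaces, and otherwise only the global optimum. We introduce a multi-task objective, a log-determinant plus a quadratic penalty, and determine all of its local minima for dependent subspaces. With high probability there are exactly as many as there are subspaces, and the support of each is exactly one cluster. Every other stationary point is a strict saddle. The subspaces may intersect, their angles may be arbitrarily small, and the covariances within them may be arbitrarily ill-conditioned. For Gaussian points on $K$ subspaces of dimension at most $d$, the only geometric requirement is that each subspace have $g\gtrsim\sqrt d\,(K+\sqrt{\log N})$ dimensions outside each other one. Then $\mathrm{poly}(Kd/g)\cdot d$ points per subspace suffice, and local search from any starting point segments the data exactly in polynomially many steps. The analysis also covers other concentrated distributions, affine subspaces and noise.

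## 1. Introduction

Let the columns of $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ lie on subspaces $\mathcal S_1,\dots,\mathcal S_K$. Write $\Omega_k$ for the indices of the $N_k$ points drawn from $\mathcal S_k$. The goal of subspace segmentation is to recover the sets $\Omega_k$. Spectral methods express each point through the others and cluster the graph of the resulting coefficients. This is exact when no edge joins two clusters and each cluster is connected.

Wang et al. (2015) proposed to obtain both properties by treating each point as a task and letting tasks share a sparse Bayesian prior. They proved two facts about their multi-task subspace clustering (MTSC) objective. For independent subspaces, every stationary point gives block-sparse representations. For generic dependent subspaces, the global optimum gives representations that are both block-sparse and connected. Whether bad local minima can be avoided in the dependent case was left open.

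We ask whether a multi-task objective can be correct at *every* local minimum for dependent subspaces, however correlated they are. We answer affirmatively in high dimensions, for an objective built from the same two ingredients as MTSC. Our contributions are these:

- A multi-task objective in which the task weights and the prior variances are a single vector (Section 3).
- A complete description of its local minima, with no assumption on angles or conditioning (Section 4).
- A local search that segments the data exactly from any initialization, and a converse showing that our upper bound on the penalty is tight up to a constant (Section 4).

## 2. Limitations of Current Guarantees

**Convex and Thresholding Methods:** Low-rank representation is block diagonal for independent subspaces (Liu et al., 2013). For dependent subspaces, the guarantees for sparse subspace clustering and for thresholding require large angles or small affinities (Elhamifar & Vidal, 2013; Soltanolkotabi & Candès, 2012; Heckel & Bölcskei, 2015). An invertible map $X\to QX$ can destroy these conditions without changing the segmentation.

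**Non-Convex Methods:** Existing results mostly concern global optima (Lerman & Zhang, 2011; Wang et al., 2015; Liu et al., 2026) or a neighborhood of the truth (Maunu et al., 2019). Wang et al. (2022) prove exact recovery by $K$-subspaces, given normalized affinities of at most $1/2$ and a good initialization. For mixture likelihoods, bad local optima exist already for three well-separated spherical Gaussians and infinite data (Jin et al., 2016).

**Angle-Free Algorithms:** Hardt & Moitra (2013) find a subspace whose share of the points exceeds its share of the dimensions. Polynomial lifting goes further, but uses at least quadratically many points in the subspace dimension (Vidal et al., 2005; Bhaskara et al., 2019; Chandra et al., 2024). Closest to our argument is the filtering algorithm of Diakonikolas et al. (2023), which approximately clusters Gaussians with Frobenius-separated covariances from about $D^2$ samples. It rests on the fact that a small whitened fourth moment forces each large component to be close to the whole in relative Frobenius norm. The first step of our Lemma 5 is a version of that fact. None of these works describes an optimization landscape.

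**Robust Statistics:** Our objective is a penalized form of the minimum covariance determinant (Rousseeuw, 1984), with continuous weights as in Schyns et al. (2010). Our basic iteration is a soft version of the C-step of Rousseeuw & Van Driessen (1999). Cheng et al. (2020) and Zhu et al. (2022) show that stationary points of other objectives over capped weights are good when one distribution supplies most of the data. In segmentation no cluster need hold a majority.

## 3. Multi-Task Learning with Self-Expressive Weights

**Motivating Principles:** Consider one group of tasks, in which task $j$ has weight $w_j\ge0$ and $\sum_jw_j=1$. Let the group share a covariance $\Sigma$, and add a ridge term with $\nu>0$ to the Gaussian cost used by MTSC. Then

$$\min_{\Sigma\succ0}\ \sum_j w_j\left[x_j^\top\Sigma^{-1}x_j+\log|\Sigma|\right]+\nu\,\mathrm{tr}\,\Sigma^{-1}=D+\log|\Sigma_w|,$$

and the minimum is attained at

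$$\Sigma_w\triangleq\nu I+X\,\mathrm{diag}[w]\,X^\top. \tag{1}$$

This is a sparse Bayesian covariance with prior variances $\Gamma=\mathrm{diag}[w]$. Because every point is both a task and a dictionary element, the best prior variances are the task weights themselves.

**The Objective:** Adding the quadratic weight penalty of Wang et al. (2015), we minimize

$$\mathcal L(w)\triangleq\log|\Sigma_w|+\frac\beta2\|w\|^2\quad\text{over}\quad\mathcal W\triangleq\Big\{w:\sum_jw_j=1,\ 0\le w_j\le\frac1h\Big\}. \tag{2}$$

The log-determinant favors groups of low rank, and the penalty favors large groups. The cap $1/h$ stops a point from forming a group alone, and so replaces the usual zero-diagonal constraint.

Write $e_j=x_j^\top\Sigma_w^{-1}x_j$ for the cost of point $j$. Then $\partial_j\mathcal L=e_j+\beta w_j$, and the Hessian form is

$$\mathcal Q_w(\delta)=\beta\|\delta\|^2-\big\|\Sigma_w^{-1/2}X\,\mathrm{diag}[\delta]\,X^\top\Sigma_w^{-1/2}\big\|_F^2. \tag{3}$$

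Put $b\triangleq\beta/h$. Minimizing $\sum_je_jw_j^++\frac\beta2\|w^+\|^2$ over $\mathcal W$ gives the update

$$\beta w_j^+=\min\{b,(a-e_j)_+\}, \tag{4}$$

where $a$ makes the weights sum to one. The stationary (KKT) points of (2) are exactly the fixed points of (4).

## 4. Analysis

The subspaces below are arbitrary, and only the coordinates within them are random. All proofs are in the supplementary material.

**Definition 1** (Regular Subspace Model). *A random vector $\xi$ is $\sigma$-regular, with $\sigma\ge1$, if*

1. *$\mathbb E\,\xi\xi^\top=I$;*
2. *$\Pr(|f(\xi)-\mathbb Ef(\xi)|>s)\le2e^{-s^2/\sigma^2}$ for all convex 1-Lipschitz $f$ and all $s>0$;*
3. *$\Pr(|v^\top\xi|\le s)\le\sigma\sqrt s$ for all unit vectors $v$ and all $s>0$.*

*The data follow the regular subspace model if $x_j=B_k\xi_j$ for $j\in\Omega_k$, where $B_k$ is any nonzero $D\times D_k$ matrix and the $\xi_j$ are independent, $\sigma$-regular, and identically distributed within each cluster. We set $\mathcal S_k=\mathrm{span}[B_k]$, $M_k=B_kB_k^\top$ and $d=\max_kD_k$.*

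Standard Gaussian vectors are regular with an absolute constant $\sigma$. So are suitably scaled uniform vectors on a sphere or a cube.

**Definition 2** (Separation). *For an integer $g\le d$, the model is $(g,\Lambda)$-separated if for every ordered pair $k\ne l$ there is a $g$-dimensional subspace on which $u^\top M_lu\ge\Lambda\,u^\top(M_k+\nu I)u$.*

Without noise this is only a dimension count. Take

$$g=\min_{k\ne l}\big(\dim[\mathcal S_k+\mathcal S_l]-\dim[\mathcal S_k]\big). \tag{5}$$

On a complement of $(\mathcal S_k+\mathcal S_l)^\perp$ in $\mathcal S_k^\perp$, the form $M_k$ vanishes and $M_l$ is positive definite. Hence separation holds for any $\Lambda$ once $\nu$ is small enough.

Let $t_k\triangleq\beta/N_k$ and $\kappa\triangleq\max_kN_k/h$. We require, for all $k$,

$$C_0\sqrt{d\log N}\le t_k\le\frac g{C_0},\qquad g\ge C_0K\sqrt d,\qquad b\ge C_0Kd,\qquad N_k\ge\kappa^pd. \tag{6}$$

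Below, $\circ$ is the entrywise product.

**Theorem 1.** *There are an absolute constant $p$ and a constant $C_0$ depending only on $\sigma$ with the following property. Let $X$ follow a $(g,\kappa^3)$-separated regular subspace model satisfying (6). Assume that the $\xi_j$ are standard Gaussian or that $d\ge\kappa^p$. Then with probability at least $1-1/N$:*

1. *$\mathcal L$ has exactly $K$ local minima $w^{(1)},\dots,w^{(K)}$ on $\mathcal W$, and all are strict.*
2. *The support of $w^{(k)}$ is exactly $\Omega_k$, and $\frac12\le N_kw^{(k)}_j\le\frac32$ there.*
3. *At every other stationary point $w$ there is a unit vector $s$ such that $w\circ(1\pm s)\in\mathcal W$ and $\mathcal Q_w(w\circ s)<-1/N$.*

For example, take noiseless Gaussian data with $n$ points per subspace, and set $\beta=ng/C_0$ and $b=C_0Kd$. The theorem applies for each sufficiently small $\nu$ once

$$g\ge C_0^2\sqrt d\,\max\{K,\sqrt{\log N}\},\qquad n\ge(C_0^2Kd/g)^p\,d. \tag{7}$$

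These conditions are invariant under $X\to QX$. They allow any fixed number of subspaces of dimension $0.99D$ that pairwise span $\mathbb R^D$, with $O(D)$ points and arbitrarily small principal angles. They also allow on the order of $\sqrt d$ pairwise disjoint $d$-dimensional subspaces of $\mathbb R^{2d}$. Tuning $\beta$ and $h$ requires only bounds on $K$, $d$, $g$ and the cluster sizes.

**The Affinity Matrix:** Each local minimum of (2) finds one cluster. To find all of them with one objective, give $N$ groups geometrically decreasing weights and penalize their overlaps:

$$\mathcal J(w_1,\dots,w_N)=\sum_{i=1}^N\eta^i\Big[\mathcal L(w_i)+\gamma\sum_{i'<i}w_{i'}^\top w_i\Big],\qquad w_i\in\mathcal W.$$

Let $\bar X_j$ be $X$ with column $j$ set to zero. For task $j$, take $\Gamma=\mathrm{diag}[w_i]$ from the first group that contains it, and use the posterior mean $z_j=\Gamma\bar X_j^\top(\nu I+\bar X_j\Gamma\bar X_j^\top)^{-1}x_j$.

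**Corollary 1.** *On the event of Theorem 1, fix $\gamma>2N(b+\max_j\|x_j\|^2/\nu)$. For all sufficiently small $\eta>0$, at every local minimum of $\mathcal J$ the supports of $w_1,\dots,w_K$ are the $K$ clusters. Each $z_j$ uses only points from its own cluster, and $\|x_j-\bar X_jz_j\|^2=O(\nu d)$. The connected components of $|Z|+|Z|^\top$ are exactly $\Omega_1,\dots,\Omega_K$.*

Thus block sparsity and connectivity, which Wang et al. (2015) obtained at the global optimum, hold here at every local minimum.

**Local Search:** Start from any $w\in\mathcal W$ and proceed as follows.

1. Apply (4) until an application lowers $\mathcal L$ by less than $1/10$.
2. Minimize $\mathcal Q_w(w\circ s)$ over unit vectors $s\perp w$, which is an eigenvalue problem. If the value is below $-1/N$, move to the better of $w\circ(1\pm s)$ and return to step 1.
3. Otherwise output $\{j:e_j\le b\}$, delete these points, and restart on the rest.

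**Theorem 2.** *On the event of Theorem 1, and for all starting points, this procedure outputs exactly $\Omega_1,\dots,\Omega_K$. Each cluster takes $O\big(N[b+D\log(1+\max_j\|x_j\|^2/\nu)]\big)$ updates.*

Small angles and ill-conditioning therefore enter only through $\log(1/\nu)$.

**Tightness:** The requirement $t_k\lesssim g$ cannot be relaxed by more than a constant factor.

**Proposition 1.** *Draw $n$ standard Gaussian points from each of the subspaces spanned by the first $d$ and the last $d$ coordinates of $\mathbb R^{d+g}$. Suppose that (6) holds with $d$ in place of $g$, but $\beta/n\ge C_0g$. Then for each $\nu>0$, with probability at least $1-2/N$, $\mathcal L$ has a local minimum that gives both clusters weight at least $1/4$.*

**Affine Subspaces and Noise:** Definition 1 does not require mean zero. In dimension at least three, our three example distributions remain regular when a constant coordinate $1$ is appended. The case $d\ge\kappa^p$ of Theorem 1 therefore covers affine subspaces with arbitrary translations.

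Gaussian data with additive $\mathcal N(0,\varsigma^2I)$ noise follow the model with $d=D$. Suppose that the signal has variance at least one in every direction of its subspace. Suppose also that, for $k\neq l$, the $l$-th signal subspace contains a $g$-dimensional subspace whose vectors make an angle of at least $\phi$ with the $k$-th. Then separation holds when $\sin^2\phi\ge\kappa^3(\varsigma^2+\nu)$. For fixed $K$, $\phi$ and $g/D$, the conclusions remain exact at a constant signal-to-noise ratio.

## 5. Conclusions

A multi-task objective can have exactly one local minimum per subspace, even when the subspaces are dependent and nearly parallel. The result has limits. It concerns (2) rather than the original MTSC objective. It needs high-dimensional subspaces and concentrated coordinates, so it does not cover arbitrary points in general position. The exponent $p$ is large and has not been optimized, and we report no experiments.

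# Supplementary Material

The proof of Theorem 1 has three stages. First-order conditions force the weights to be spread out (Section C). Second-order conditions then force them into one cluster (Section D). Each cluster carries exactly one stationary point (Section E).

## A. Conventions

Constants $C,c>0$ depend only on $\sigma$ and may change from line to line. The constant $C_0$ is chosen large after them. We take $p=200$ and $\epsilon=\kappa^{-30}$. Unsubscripted matrix norms are operator norms. From (6) and $g\le d$,

$$\kappa\ge C_0^2K,\quad d\le b=\kappa t_{\min}\le\kappa g,\quad t_k\le b/C_0^2,\quad K\le\sqrt d,\quad\log N\le g/C_0^4. \tag{8}$$

In particular $N_k>h$ for all $k$.

We write $\hat{\mathbb E}$ for the average over the cluster under discussion, and $\mathbb E$ for the corresponding expectation. For $w\in\mathcal W$ and $\Sigma=\Sigma_w$, define

$$q_k=\sum_{j\in\Omega_k}w_j,\qquad H_k=\sum_{j\in\Omega_k}w_j\xi_j\xi_j^\top,\qquad P_k=\Sigma^{-1/2}B_kH_kB_k^\top\Sigma^{-1/2}.$$

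Then $0\preceq P_k\preceq I$ and $\mathrm{rank}[P_k]\le d$. If $H_k$ is invertible, then $B_k^\top\Sigma^{-1}B_k\preceq H_k^{-1}$.

## B. Uniform Estimates

Let $\langle y\rangle=\min\{1,y_+\}$. Let $\mathcal F$ consist of the functions $\langle s+\xi^\top A\xi/d\rangle$ and $\langle(v^\top\xi)^2\rangle$, where $A$ is symmetric and $|s|,\|A\|,\|v\|\le\kappa^{21}$. This class contains the constant $1$. Put $A_k^\circ=B_k^\top(M_k+\nu I)^{-1}B_k\preceq I$.

**Lemma 1.** *With probability at least $1-1/N$, the following hold for every $k$.*

*(a) For all $f,f'\in\mathcal F$, $\ |\hat{\mathbb E}ff'-\mathbb Eff'|\le\epsilon$ and $\|\hat{\mathbb E}f\xi\xi^\top-\mathbb Ef\xi\xi^\top\|\le\epsilon$.*

*(b) For all $j\in\Omega_k$, $\ x_j\ne0$, $\ \|\xi_j\|^2\le4d$ and $|\xi_j^\top A_k^\circ\xi_j-\mathrm{tr}A_k^\circ|\le C\sqrt{d\log N}$.*

*(c) For every $l\ne k$ and every subspace $V\subseteq\mathbb R^D$ of codimension $r\le g/2$, all but at most $Cr$ indices $j\in\Omega_l$ admit a nonzero $u\in V$ with*
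$$(u^\top x_j)^2\ge\tfrac1{16}\kappa^3g\;u^\top(M_k+\nu I)u.$$

*Proof.* (b) For $0\preceq A\preceq I$, the function $\|A^{1/2}\xi\|$ is convex and 1-Lipschitz, and its second moment is $\mathrm{tr}A$. Hence

$$\Pr\big(\big|\|A^{1/2}\xi\|-\sqrt{\mathrm{tr}A}\big|>s\big)\le2e^{-cs^2}. \tag{9}$$

Take $s=C\sqrt{\log N}\le\sqrt d$ and apply a union bound. The third regularity condition gives $x_j\ne0$ almost surely. For later use, (9) also implies

$$\mathrm{Var}(\xi^\top A\xi)\le Cd\|A\|^2\quad\text{for all symmetric }A. \tag{10}$$

(a) Let $n=N_k$, and let $\varepsilon_j$ be independent random signs. Second moments give

$$\mathbb E\Big\|\frac1n\sum_j\varepsilon_j\xi_j\Big\|\le\sqrt{d/n},\qquad\mathbb E\Big\|\frac1n\sum_j\varepsilon_j\xi_j\xi_j^\top\Big\|_F\le Cd/\sqrt n.$$

Since $\|A\|_F\le\sqrt d\|A\|$, the contraction principle (Ledoux & Talagrand, 1991) bounds the Rademacher average of $\mathcal F$ by $C\kappa^{21}\sqrt{d/n}$. The same bound holds for products, by contraction and $2ff'=(f+f')^2-f^2-f'^2$. Symmetrization and McDiarmid's inequality give the first claim with error $\epsilon_0=\kappa^{-78}$, except with probability $2e^{-d}$.

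For independent sub-Gaussian vectors with second moment $I$, we have $\|\hat{\mathbb E}\xi\xi^\top-I\|\le C\sqrt{d/n}$, except with probability $2e^{-d}$ (Vershynin, 2012, Theorem 5.39). Given a unit $v$, let $y=(v^\top\xi)^2$ and $y'=\min\{y,S\}$, where $S=\kappa^{39}$. Then $y'/S\in\mathcal F$, so $|\hat{\mathbb E}fy'-\mathbb Efy'|\le S\epsilon_0$. Moreover

$$0\le\mathbb Ef(y-y')\le\mathbb Ey^2/S\le C/S,$$
$$0\le\hat{\mathbb E}f(y-y')\le\hat{\mathbb E}y-\hat{\mathbb E}y'\le C/S+C\sqrt{d/n}+S\epsilon_0.$$

These errors total at most $\epsilon$.

(c) Let the columns of $U$ span the subspace of Definition 2, normalized so that $U^\top M_lU=I_g$. Put $y_j=U^\top x_j$ for $j\in\Omega_l$. The matrix $U^\top B_l$ has orthonormal rows. By (9), $\|y_j\|\le2\sqrt g$ except with probability $e^{-cg}$. Likewise, for a fixed orthogonal projector $\Pi$ of corank $r\le g/2$, we have $\|\Pi y_j\|\ge\sqrt g/2$ except with probability $e^{-cg}$.

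The projectors of corank $r$ have a $\frac1{10}$-net in operator norm of size $e^{Crg}$, by the volume bound applied to $g\times r$ orthonormal frames. For a large integer constant $C'$, the probability that some net element fails on more than $C'r$ points is at most

$$e^{Crg}(Ne^{-cg})^{C'r+1}\le e^{-cg(r+1)/2}.$$

Outside these events, every projector of corank at most $r$ satisfies $\|\Pi y_j\|\ge\sqrt g/4$ for all but $C'r$ points.

Apply this to the projector onto $\{z:Uz\in V\}$, and take $u=U\Pi y_j/\|\Pi y_j\|$. Then $(u^\top x_j)^2\ge g/16$, and $1=u^\top M_lu\ge\kappa^3u^\top(M_k+\nu I)u$. By (8), all the failure probabilities sum to at most $1/N$. ∎

We now work on this event, which is the event of Theorem 1. The remaining arguments for that theorem are deterministic. They stay valid if whole clusters are deleted, with $K,N,\kappa,t_{\min},t_{\max}$ keeping their original values.

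**Lemma 2.** *For every $k$ the following hold.*

*(a) If nonnegative weights on $\Omega_k$ have sum $q_k$ and satisfy $N_k\sum_{j\in\Omega_k}w_j^2\le\rho q_k^2$ with $1\le\rho\le\kappa^4$, then $H_k\succeq cq_k\rho^{-4}I$.*

*(b) If $w\in\mathcal W$, then $H_k\preceq2\kappa I$.*

*(c) For every $\delta\in\mathbb R^{\Omega_k}$, $\ \|\sum_j\delta_j(\xi_j\xi_j^\top-I)\|_F^2\le(C/C_0)\beta\|\delta\|^2$.*

*Proof.* (a) Fix a unit $v$. Let $s=(8\sigma\rho)^{-2}$ and $\varphi=1-\langle(v^\top\xi/s)^2\rangle$. By Lemma 1(a),

$$\hat{\mathbb E}\varphi^2\le\hat{\mathbb E}\varphi\le\sigma\sqrt s+\epsilon\le1/(4\rho).$$

Cauchy–Schwarz gives $\sum_jw_j\varphi(\xi_j)\le q_k/2$. Therefore $v^\top H_kv\ge s^2\sum_jw_j(1-\varphi(\xi_j))\ge s^2q_k/2$.

(b) Use $w_j\le\kappa/N_k$ and Lemma 1(a) with $f=1$.

(c) For symmetric $A$, put $Y=\xi^\top A\xi-\mathrm{tr}A$ and $\mathcal TA=\hat{\mathbb E}[Y(\xi\xi^\top-I)]$. The squared norm of the linear map in (c) is $N_k\lambda_{\max}(\mathcal T)$. If $\|A\|=1$, then on the sample $|Y|=5d(\langle Y/5d\rangle+\langle-Y/5d\rangle)$. For a unit $v$, Lemma 1(a), Cauchy–Schwarz and (10) give

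$$|v^\top(\mathcal TA)v|\le\mathbb E\big[|Y|((v^\top\xi)^2+1)\big]+20\epsilon d\le C\sqrt d+20\epsilon d\le Ct_k/C_0.$$

Taking $A$ to be a top eigenvector of $\mathcal T$ proves the claim. ∎

## C. First-Order Conditions

The next inequality bounds how unevenly a threshold rule can weight a cluster.

**Lemma 3.** *Let $0\preceq A\preceq\kappa^{20}I$ be nonzero, and let $a\in\mathbb R$. Put $A'=A^2/\|A\|_F$, $\ e=\xi^\top A\xi$ and $\psi=\min\{b,(a-e)_+\}$. If $\mathbb E\psi\le2b/C_0^2$, then*

$$\mathbb E[\psi\,(a-e)]\le C(\mathbb E\psi)^2+C\,\mathbb E[\psi\,\xi^\top A'\xi]+2\epsilon bd.$$

*Proof.* Let $m=\mathrm{tr}A$. Suppose first that $d\ge\kappa^p$. Then (10) gives $\mathbb E|e-m|\le\epsilon d$, so $\min\{b,(a-m)_+\}\le\mathbb E\psi+\epsilon d<b$. Hence $a-m\le\mathbb E\psi+\epsilon d$, and

$$\mathbb E[\psi\,(a-e)]\le(a-m)\mathbb E\psi+\epsilon bd\le(\mathbb E\psi)^2+2\epsilon bd.$$

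Now let $\xi$ be Gaussian. Then $\mathbb E(e-m)^2=2\|A\|_F^2$ and $\mathbb E(e-m)^4\le60\|A\|_F^4$. Hölder's inequality gives $\mathbb E(m-e)_+=\frac12\mathbb E|e-m|\ge c\|A\|_F$. By the Paley–Zygmund inequality, there is an absolute $\theta>0$ with

$$\Pr(e\le m-2\theta\|A\|_F)\ge\theta.$$

*Case 1: $a\ge m-\theta\|A\|_F$.* Let $y=a-m+2\theta\|A\|_F\ge\theta\|A\|_F$. Then $\theta\min\{b,y\}\le\mathbb E\psi<\theta b$, so $y\le\mathbb E\psi/\theta$. Both $|a-m|$ and $\|A\|_F$ are at most $Cy$. Consequently

$$\mathbb E[\psi\,(a-e)]\le(a-m)^2+2\|A\|_F^2\le C(\mathbb E\psi)^2.$$

*Case 2: $a<m-\theta\|A\|_F$.* Let $\Psi=\int_0^{(a-e)_+}\min\{b,y\}\,dy$. Then $\Psi\ge\frac12\psi\,(a-e)$ and $\nabla_\xi\Psi=-2\psi A\xi$. Gaussian integration by parts gives $\mathbb E[\Psi e]=m\,\mathbb E\Psi-2\,\mathbb E[\psi\,\xi^\top A^2\xi]$. Since $m-e\ge\theta\|A\|_F$ wherever $\Psi>0$,

$$2\,\mathbb E[\psi\,\xi^\top A^2\xi]=\mathbb E[\Psi\,(m-e)]\ge\tfrac\theta2\|A\|_F\,\mathbb E[\psi\,(a-e)].\qquad∎$$

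Call $w\in\mathcal W$ *nearly fixed* if $\beta w_j=\min\{b,(a-e_j')_+\}$ for all $j$ and some $a$, where $e'_j=x_j^\top\Sigma'^{-1}x_j$ and $\frac12\Sigma_w\preceq\Sigma'\preceq2\Sigma_w$. Every stationary point is nearly fixed, with $\Sigma'=\Sigma_w$.

**Lemma 4.** *If $w$ is nearly fixed, then $a\le b/2$, so that $w_j\le1/(2h)$ for all $j$. Moreover*

$$\beta\|w\|^2\le Ct_{\max}\|q\|^2+C\sum_k\|P_k\|_F. \tag{11}$$

*If in addition $w$ is supported in $\Omega_k$, then $N_k\|w\|^2\le C$.*

*Proof.* Call $k$ *heavy* if $q_k\ge\kappa^{-3}$. We first show that every heavy $k$ satisfies

$$\sum_{j\in\Omega_k}w_j(a-e_j')\le C\big(t_kq_k^2+\|P_k\|_F\big). \tag{12}$$

The cap gives $N_k\sum_{j\in\Omega_k}w_j^2\le\kappa q_k\le\kappa^4q_k^2$. By Lemma 2(a), the matrix $A=B_k^\top\Sigma'^{-1}B_k$ satisfies $A\preceq2H_k^{-1}\preceq\kappa^{20}I$. As $N_k>h$, some $j\in\Omega_k$ is below the cap. Hence

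$$0<a\le b+4d\kappa^{20}\le a_0\triangleq\kappa^{21}d.$$

Use the notation of Lemma 3 for this $A$. Wherever $\psi>0$, both $a-e$ and $\xi^\top A'\xi\le e$ lie in $[0,a_0]$. So each of $\psi\,(a-e)$ and $\psi\,\xi^\top A'\xi$ is $ba_0$ times a product of two members of $\mathcal F$. Their empirical and true means therefore differ by at most $\epsilon ba_0$.

For any function $f$ we have $\sum_{j\in\Omega_k}w_jf(\xi_j)=\hat{\mathbb E}[\psi f]/t_k$. It follows that

$$\mathbb E\psi\le t_kq_k+\epsilon b\le2t_kq_k\le2b/C_0^2,$$
$$\hat{\mathbb E}[\psi\,\xi^\top A'\xi]=t_k\frac{\mathrm{tr}[H_kA^2]}{\|A\|_F}\le t_k\|A^{1/2}H_kA^{1/2}\|_F\le2t_k\|P_k\|_F.$$

The last step uses $A\preceq2B_k^\top\Sigma^{-1}B_k$. Lemma 3 now gives (12), up to an additive error $C\epsilon ba_0/t_k\le C\kappa^{-7}t_k\le t_kq_k^2$, which can be absorbed.

Apply (12) to a cluster with $q_k\ge1/K$. Since $\sum_{j\in\Omega_k}w_je_j'\le2\,\mathrm{tr}P_k\le2d$, we get $q_ka\le Cd$. Hence $a\le CKd\le b/2$.

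The cap is thus inactive, and $\beta\|w\|^2=\sum_jw_j(a-e'_j)$. Clusters that are not heavy contribute at most $K\kappa^{-3}b\le t_{\min}/K\le t_{\max}\|q\|^2$. Summing (12) over the others gives (11). Finally, if $q_k=1$, then (12) gives $\beta\|w\|^2\le C(t_k+\sqrt d)\le Ct_k$. ∎

## D. Second-Order Conditions

Say that a subspace $V$ is *$k$-dominated* if

$$u^\top\Sigma_wu\le8K\kappa\;u^\top(M_k+\nu I)u\quad\text{for all }u\in V.$$

Suppose that such a $V$ has codimension $r\le g/2$. Since $e_j\ge(u^\top x_j)^2/u^\top\Sigma_wu$ for every $u\ne0$, Lemma 1(c) and (8) give

$$e_j\ge\frac{\kappa^2g}{128K}>b\quad\text{for all but at most }CKr\text{ indices }j\notin\Omega_k. \tag{13}$$

**Lemma 5.** *Let $w$ be nearly fixed, and suppose that $\mathcal Q_w(w\circ s)\ge-\|s\|^2/N$ for all $s\perp w$. Then $w$ is supported in a single cluster.*

*Proof.* **Step 1: one cluster dominates most directions.** Let $s_k=1_{\Omega_k}-q_k1$, which is orthogonal to $w$. At each coordinate $j$ we have $\sum_ks_{k,j}^2\le2$. For $\delta=w\circ s_k$, the matrix in (3) is

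$$\Delta_k=P_k-q_k(I-\nu\Sigma^{-1}).$$

Summing the hypothesis over $k$ gives

$$F^2\triangleq\sum_k\|\Delta_k\|_F^2\le2\beta\|w\|^2+2.$$

Compressing $\Delta_k$ to the range of $P_k$ shows that $\|P_k\|_F\le\|\Delta_k\|_F+q_k\sqrt d$. With (11), this yields

$$F^2\le Ct_{\max}\|q\|^2+C\sqrt K\,F+C\sqrt d.$$

Using $K\le\sqrt d$, $\|q\|^2\ge1/K$ and (6), we obtain

$$F^2\le C(t_{\max}+K\sqrt d)\|q\|^2\le(C/C_0)\,g\|q\|^2.$$

Clusters with $q_k<1/(2K)$ account for at most a quarter of $\|q\|^2$. Hence some $k$ has $q_k\ge1/(2K)$ and $\|\Delta_k\|_F^2\le gq_k^2/8$.

At most $g/2$ eigenvalues of this $\Delta_k$ lie below $-q_k/2$. On a subspace of codimension at most $g/2$ we therefore have

$$u^\top(B_kH_kB_k^\top+q_k\nu I)u\ge\tfrac12q_k\,u^\top\Sigma u.$$

By Lemma 2(b), that subspace is $k$-dominated.

**Step 2: it dominates all directions.** Let $r\le g/2$ be the least codimension of a $k$-dominated subspace. Every point in the support of $w$ has $e_j\le2e'_j<2a\le b$. By (13), at most $CKr$ such points lie outside $\Omega_k$. Since $b/h\le\kappa^{2-p}$,

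$$\mathrm{tr}\sum_{l\ne k}P_l=\sum_{j\notin\Omega_k}w_je_j\le CKr\,b/h\le r/4.$$

So $\sum_{l\ne k}P_l$ has at most $r/2$ eigenvalues above $1/2$. On a subspace of codimension at most $r/2$ it follows that $u^\top\Sigma u\le2u^\top(B_kH_kB_k^\top+\nu I)u$. This subspace is again $k$-dominated. Minimality forces $r=0$, and then no support point lies outside $\Omega_k$. ∎

## E. Proof of Theorem 1

Let $\mathcal W_k$ be the set of feasible vectors supported in $\Omega_k$. For $w\in\mathcal W_k$, Lemma 2(b) shows that all of $\mathbb R^D$ is $k$-dominated. By (13),

$$e_j>b\quad\text{for all }j\notin\Omega_k. \tag{14}$$

**Uniqueness within a cluster.** Apply Lemma 4 to the data in $\Omega_k$ alone. Every stationary point of $\mathcal L$ restricted to $\mathcal W_k$ has $a\le b/2$ and lies in the convex set $\{w\in\mathcal W_k:N_k\|w\|^2\le C\}$. On this set Lemma 2(a) gives

$$H_k\succeq cI,\qquad A\triangleq B_k^\top\Sigma_w^{-1}B_k\preceq CI. \tag{15}$$

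For $\delta$ supported in $\Omega_k$ with zero sum, Lemma 2(c) then gives

$$\mathcal Q_w(\delta)\ge\beta\|\delta\|^2-C\Big\|\sum_j\delta_j(\xi_j\xi_j^\top-I)\Big\|_F^2\ge\frac\beta2\|\delta\|^2.$$

So $\mathcal L$ is strictly convex on this set. Its restriction to $\mathcal W_k$ therefore has exactly one stationary point $w^{(k)}$, which is its unique minimizer.

**Full support.** At $w^{(k)}$, define $\psi$ from $A$ and $a$ as in Lemma 3. Then $t_k(H_k-I)=\hat{\mathbb E}[\psi\,(\xi\xi^\top-I)]$, which is within $2\epsilon b$ of its expectation in operator norm.

For Gaussian $\xi$, integration by parts shows that this expectation equals $-2A\,\mathbb E[1_{\{0<a-e<b\}}\xi\xi^\top]$, which has norm at most $C$. If instead $d\ge\kappa^p$, then (10) gives $|\mathrm{Cov}(\psi,(v^\top\xi)^2)|\le C\sqrt d\le\epsilon b$ for all unit $v$. In both cases

$$\zeta\triangleq\|H_k-I\|\le C/t_k+3\kappa\epsilon.$$

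By (6) and (8), $\zeta\le1/2$ and $d\zeta\le Ct_k/C_0$.

The matrix $\Sigma$ lies between $(1-\zeta)(M_k+\nu I)$ and $(1+\zeta)(M_k+\nu I)$, so $\|A-A_k^\circ\|\le2\zeta$. By Lemma 1(b), every $j\in\Omega_k$ satisfies

$$|e_j-\mathrm{tr}A_k^\circ|\le C\sqrt{d\log N}+8d\zeta\le t_k/4.$$

The numbers $N_kw_j^{(k)}=(a-e_j)_+/t_k$ thus differ by at most $1/2$, and they average to one. This proves claim 2.

**Local minimality.** At $w^{(k)}$, the partial derivatives of $\mathcal L$ equal $a\le b/2$ on $\Omega_k$, and they exceed $b$ elsewhere by (14). Take any nearby feasible point with mass outside $\Omega_k$. Moving that mass evenly onto $\Omega_k$ is feasible, and it strictly lowers $\mathcal L$ by continuity of the gradient. The resulting point lies in $\mathcal W_k$, where $w^{(k)}$ is the unique minimizer. Hence $w^{(k)}$ is a strict local minimum on $\mathcal W$.

**Other stationary points.** Any other stationary point $w$ lies in no $\mathcal W_k$. By Lemma 5, some unit $s\perp w$ has $\mathcal Q_w(w\circ s)<-1/N$. By Lemma 4, $w_j\le1/(2h)$, so both points $w\circ(1\pm s)$ are feasible. A point with negative curvature along a two-sided feasible direction is not a local minimum. This proves claims 1 and 3. ∎

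## F. Remaining Proofs

**Proof of Corollary 1.** Take any sequence $\eta\to0$ and local minima $(w_i^\eta)_i$ of $\mathcal J$. Pass to a subsequence along which they converge to $(w_i^0)_i$. It suffices to prove the claims far enough along this subsequence.

Each $w_i^\eta$ locally minimizes $\mathcal L(w)+w^\top\ell_i^\eta$, where $\ell_i^\eta\to\gamma\sum_{i'<i}w_{i'}^0$. Let $i\le K$, and assume inductively that the earlier limits are distinct vectors among the $w^{(k)}$. Call their clusters *used*.

All partial derivatives of $\mathcal L$ lie in $[0,G]$, where $G=b+\max_j\|x_j\|^2/\nu$. The limit of $\ell_i^\eta$ exceeds $G$ on used clusters and vanishes on the others. Some unused point is below the cap. So for small $\eta$, stationarity forces $w_i^\eta$ to vanish on the used clusters, and $w_i^0$ is stationary for $\mathcal L$ on the unused data.

By Lemma 4, the cap is inactive near $w_i^0$. A linear term does not affect the Hessian, so $\mathcal Q_w(w\circ s)\ge0$ for all $s\perp w$ at $w=w_i^\eta$. This passes to the limit, on replacing $s$ by $s-(w^\top s)1$. By Lemma 5 and Section E, $w_i^0=w^{(k)}$ for an unused $k$. The gradient there is strictly larger off $\Omega_k$ than on it, so $w_i^\eta$ has support exactly $\Omega_k$ for small $\eta$. This completes the induction.

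Now let $w$ be the group with support $\Omega_k$, and let $j\in\Omega_k$. By the Sherman–Morrison formula,

$$z_{ij}=\frac{w_i\,x_i^\top\Sigma_w^{-1}x_j}{1-w_je_j}\quad(i\ne j),\qquad x_j-\bar X_jz_j=\frac{\nu\,\Sigma_w^{-1}x_j}{1-w_je_j}.$$

By (15) and continuity, $e_j\le Cd$ and $w_je_j\le1/2$. This gives the support and residual claims.

If $\Omega_k$ were disconnected, it would split into two nonempty parts that are orthogonal in the inner product $\Sigma_w^{-1}$. The larger part spans $\mathcal S_k$, by Lemma 2(a) with uniform weights on it and $\rho=2$. The points of the other part would then be zero, contradicting Lemma 1(b). ∎

**Proof of Theorem 2.** Let $\lambda_i$ be the eigenvalues of $\Sigma_w^{-1}\Sigma_{w^+}$. Since $\sum_i(\lambda_i-1)=\sum_je_j(w_j^+-w_j)$, the optimality of $w^+$ gives

$$\mathcal L(w)-\mathcal L(w^+)\ge\sum_i(\lambda_i-1-\log\lambda_i)\ge0.$$

A decrease below $1/10$ forces every $\lambda_i$ into $[1/2,2]$. So step 1 ends at a nearly fixed point, and by Lemma 4 the moves in step 2 are feasible.

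Let $E$ be the matrix in (3) for $\delta=w\circ s$. Then $\|E\|<1$, and

$$\frac{\mathcal L(w+\delta)+\mathcal L(w-\delta)}2-\mathcal L(w)=\frac12\log|I-E^2|+\frac\beta2\|\delta\|^2\le\frac12\mathcal Q_w(\delta)<-\frac1{2N}.$$

The values of $\mathcal L$ lie in an interval of length at most $b/2+D\log(1+\max_j\|x_j\|^2/\nu)$. This bounds the number of updates.

In step 3, Lemma 5 shows that $w\in\mathcal W_k$ for some $k$. Lemma 4 and (15) give $e_j\le Cd\le b$ on $\Omega_k$, while (14) gives $e_j>b$ elsewhere. The output is therefore $\Omega_k$. The same argument applies to the remaining clusters. ∎

**Proof of Proposition 1.** Lemma 1(a,b) and Lemma 2 do not use separation, so they apply. Let $t=\beta/n$, and let $u$ be the uniform weight vector. Consider feasible points $w=u+\delta$ in the ball $\|\delta\|\le1/(4\sqrt n)$.

In this ball $q_k\ge1/4$ and $n\sum_{j\in\Omega_k}w_j^2\le9q_k^2$. Lemma 2(a) gives $H_k\succeq cI$, and hence $\Sigma_w\succeq cI$. Also

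$$X\,\mathrm{diag}[\delta]X^\top=\sum_kB_k\Big[\sum_{j\in\Omega_k}\delta_j(\xi_j\xi_j^\top-I)\Big]B_k^\top+(q_1-\tfrac12)(M_1-M_2).$$

Here $\|M_1-M_2\|_F^2=2g$ and $(q_1-\frac12)^2\le n\|\delta\|^2$. By Lemma 2(c) and $ng\le\beta/C_0$, the squared Frobenius norm of this matrix is at most $(C/C_0)\beta\|\delta\|^2$. So the Hessian form in direction $\delta$ is at least $\beta\|\delta\|^2/2$ along the whole segment from $u$ to $w$.

The matrix $\Sigma_u$ is within a factor $1\pm\epsilon$ of $\bar\Sigma=\nu I+(M_1+M_2)/2$. The two matrices $B_k^\top\bar\Sigma^{-1}B_k\preceq2I$ have equal traces. By (9), except with probability $1/N$, all partial derivatives of $\mathcal L$ at $u$ are within $Ct/C_0$ of a common value. Since $\delta$ has zero sum and $\|\delta\|_1\le1$, every feasible point on the boundary of the ball satisfies

$$\mathcal L(w)-\mathcal L(u)\ge t/64-Ct/C_0>0.$$

The minimum of $\mathcal L$ over the feasible part of the ball is therefore attained inside the ball. It is a local minimum on $\mathcal W$ with $q_1,q_2\ge1/4$. ∎
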